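# Minimax Optimal Graph Laplacians on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low eigenpairs of a graph Laplacian built on $n$ random points of a $d$-dimensional manifold estimate those of a density-weighted Laplace operator. For densities of smoothness $s$, the minimax rates are known, and Chaubet and Divol asked whether graph Laplacians can attain them. We answer this question for a fixed linear combination of Gaussian graph Laplacians at several bandwidths. First, its eigenvectors converge in $L^2$ at the minimax rate $n^{-(s+1)/(2s+d)}$ for all $s\ge2$ and $d\ge3$, with no logarithmic loss. Second, a jackknife of its eigenvalues is $\sqrt n$-consistent and efficient whenever $s>d/4$. Third, for $s<d/4$ the answer for eigenvalues is negative: linear combinations of eigenvalues of such graphs, with polynomially growing degrees, cannot converge faster than $n^{-2s/d}$, and this exponent is sharp. The proofs rest on a reduction of the graph to a continuum problem with a random bounded density, with an error smaller than every power of $n$.

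**Keywords:** graph Laplacian, manifold learning, spectral convergence, minimax rates, jackknife

## 1. Introduction

Graph Laplacians underlie spectral clustering, Laplacian eigenmaps and diffusion maps (Belkin and Niyogi, 2003; Coifman and Lafon, 2006). If $X_1,\dots,X_n$ are drawn from a density $f$ on a $d$-dimensional manifold $M$, the low eigenpairs of the graph approximate the solutions of

$$-\operatorname{div}(f^\alpha\nabla\varphi)=\lambda f^\beta\varphi, \tag{1}$$

where $\alpha$ and $\beta$ depend on the normalization.

The speed of this approximation has been improved many times. Up to logarithms, and under varying assumptions, García Trillos et al. (2020) obtain $n^{-1/(2d)}$, and Calder and García Trillos (2022) obtain $n^{-1/(d+4)}$. Cheng and Wu (2022) reach $n^{-2/(d+4)}$ for eigenvalues and $n^{-2/(d+6)}$ for eigenvectors. On the flat torus, Wormell and Reich (2021) reach $n^{-4/(d+12)}$ with a normalization that reduces the bias. García Trillos, Li and Venkatraman (2025) prove the rate $n^{-2/(d+4)}$ for eigenpairs in $H^1$, and show that it is minimax for $C^2$ densities. Li et al. (2025) prove a central limit theorem for graph eigenvalues around their expectations.

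The work closest to ours is that of Chaubet and Divol (2025). For $\alpha=\beta\ne0$ and densities of smoothness $s\ge2$, they show that the minimax rates are faster than those above: $n^{-(s+1)/(2s+d)}$ for eigenfunctions in $L^2$ when $d\ge3$, and $n^{-1/2}+n^{-4s/(4s+d)}$ for eigenvalues. Their estimators solve a differential equation on a known manifold. In their Section 1.7 they leave open whether graph Laplacians are minimax optimal (i) for $s>2$, (ii) for eigenfunctions in $L^2$, and (iii) for eigenvalues, where they expect bias reduction to be needed.

We study these questions after replacing the Gaussian kernel by an extrapolation of several Gaussian kernels. The edge weights are then signed, but they still depend only on pairwise distances. We answer (i) and (ii) positively for the eigenvectors of this matrix. For (iii), the answer depends on the smoothness. When $s>d/4$, a second extrapolation, in the sample size, gives an efficient estimator. When $s<d/4$, no linear extrapolation over graphs of polynomially growing degree is minimax.

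Both extrapolations are classical devices. The first goes back to Schucany and Sommers (1977) in density estimation. The second is the generalized jackknife of Schucany, Gray and Owen (1971), which we analyze through Taylor expansions, as do Koltchinskii and Li (2023). Our bias estimate extends the doubling of smoothness known for quadratic functionals (Giné and Nickl, 2008). The main new ingredients are the reduction of the graph to a bounded density and regularity estimates that are uniform over such densities.

Section 2 recalls the estimation problem. Section 3 introduces the construction and treats eigenvectors, while Section 4 treats eigenvalues. Section 5 discusses the parameters. Proofs are in the appendices.

## 2. Background

### 2.1 Weighted Laplace operators and minimax rates

Fix $\alpha,\beta\in\mathbb R$ and put $\mathcal L=-\operatorname{div}(f^\alpha\nabla\,\cdot)$. Problem (1) has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and eigenfunctions $\varphi_j$ that are orthonormal in $L^2(f^\beta)$. To allow for multiplicities, we fix a finite index set $J$ and estimate

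$$E_J=\operatorname{span}\{\varphi_j:j\in J\},\qquad \Lambda(f)=\sum_{j\in J}\lambda_j .$$

We write $P$ for the law of $X_1$, $P_n$ for the empirical measure, and $\mathscr C^s=B^s_{\infty,\infty}$ for the Hölder–Zygmund space, which contains $C^s$. Let

$$r_n=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-(s+1)/(2s+d)},&d\ge3.\end{cases}$$

For $\alpha=\beta\neq0$ and $s\ge2$, consider densities of bounded $\mathscr C^s$ norm that are bounded below and have a spectral gap around $J$. The minimax rate for the $L^2$ angle to $E_J$ is then $r_n$, except that the known lower bound for $d=2$ lacks the logarithm. The minimax rate for $\Lambda(f)$ is $n^{-1/2}+n^{-4s/(4s+d)}$, with the lower bound proved on a flat torus (Chaubet and Divol, 2025, Theorems 1.1 and 1.3–1.5). We use these results only as benchmarks.

### 2.2 Graph Laplacians on point clouds

Let $Z$ and $W$ be symmetric kernels and put $\eta=\alpha/2-1$. For a measure $\mu$ on $M$, define $q_\mu(x)=\int Z(x,y)\,d\mu(y)$ and

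$$Q_\mu(u,v)=\frac12\iint W(x,y)\,q_\mu(x)^\eta q_\mu(y)^\eta\,(u(x)-u(y))(v(x)-v(y))\,d\mu(x)\,d\mu(y),$$

$$B_\mu(u,v)=\int q_\mu^{\beta-1}uv\,d\mu .$$

When $q_\mu>0$, we denote the min–max values of $Q_\mu/B_\mu$ by $\lambda_0[\mu]\le\lambda_1[\mu]\le\cdots$. For $\mu=P_n$ and $q_i=q_{P_n}(X_i)$, they are the eigenvalues of the graph problem

$$\frac1n\sum_{l=1}^n W(X_i,X_l)(q_iq_l)^\eta(u_i-u_l)=\lambda\, q_i^{\beta-1}u_i. \tag{2}$$

As in von Luxburg et al. (2008), an eigenvector is extended off the support of $\mu$ by the Nyström formula

$$u(x)=\frac{\int W(x,y)q_\mu(y)^\eta u(y)\,d\mu(y)}{\mathsf d_\mu(x)-\lambda q_\mu(x)^{\beta-\alpha/2}},\qquad \mathsf d_\mu(x)=\int W(x,y)q_\mu(y)^\eta\,d\mu(y). \tag{3}$$

We set $u(x)=0$ wherever (3) is undefined. Let $\widehat E_J$ be the span of the extended eigenvectors of (2) with indices in $J$. If some $q_i\le0$, all eigenvalues are set to zero and $\widehat E_J=\{0\}$.

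The usual Gaussian graph Laplacian with bandwidth $\varepsilon$ has $Z=G_{\varepsilon^2}$ and $W=G_{\varepsilon^2}/\varepsilon^2$, where

$$G_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t}.$$

The choices $(\alpha,\beta)=(2,1)$ and $(2,2)$ give the unnormalized and the random walk Laplacian.

## 3. Extrapolated graph Laplacians

A single Gaussian kernel generally has a bias of order $\varepsilon^2$, however smooth $f$ is. To remove it, fix an integer $m$ and let $b_k=(-1)^{k-1}\binom mk$. These weights satisfy

$$\sum_{k=1}^m b_k\,p(k)=p(0)\quad\text{for every polynomial $p$ of degree less than $m$.} \tag{4}$$

From now on, we use (2) with

$$Z=\sum_{k=1}^m b_k\,G_{k\varepsilon^2},\qquad W=\sum_{k=1}^m b_k\,\frac{G_{k\varepsilon^2}}{k\varepsilon^2}. \tag{5}$$

**Assumption 1 (Geometry and sampling).** $M\subset\mathbb R^D$ is a smooth, closed, connected submanifold of dimension $d$. The points are i.i.d. with density $f$ with respect to its volume measure.

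**Assumption 2 (Density).** For fixed $s>1$ and $L$, the density lies in the class $\mathcal P$ defined by $f\ge1/L$, $\|f\|_{\mathscr C^s}\le L$, and $|\lambda_i-\lambda_j|\ge1/L$ for all $j\in J$, $i\notin J$.

**Assumption 3 (Order).** $m>s$.

To compare with earlier $H^1$ bounds, we also use the graph seminorm

$$|v|_{H^1_n}^2=\frac1{n^2\varepsilon^2}\sum_{i,l}G_{\varepsilon^2}(X_i,X_l)\,(v(X_i)-v(X_l))^2 .$$

**Theorem 1 (Optimal convergence of the eigenvectors).** *Under Assumptions 1–3, let $\varepsilon=n^{-1/(2s+d)}$. There is a constant $C$ such that, for all $f\in\mathcal P$, all $j\in J$ and all large $n$,*

$$\mathbb E\inf_{u\in\widehat E_J}\Big(\|u-\varphi_j\|^2_{L^2(M)}+\|u-\varphi_j\|^2_{L^2(P_n)}+\varepsilon^2|u-\varphi_j|^2_{H^1_n}\Big)\le C\,r_n^2 .$$

We prove this in Appendix C. Since $\dim\widehat E_J\le\dim E_J$, the first term controls the angle between the two spaces. The graph therefore attains the rate of Chaubet and Divol in every dimension. For $d\ge3$, the last term gives the rate $n^{-s/(2s+d)}$ in the graph seminorm. At $s=2$ this is $n^{-2/(d+4)}$ without logarithms, and the $L^2$ error improves to $n^{-3/(d+4)}$.

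## 4. Error bounds for the eigenvalues

The kernels (5) reduce the deterministic bias of the eigenvalues to $\varepsilon^{2s}$. A second bias comes from the finite degree $n\varepsilon^d$ of the graph, and we remove it by applying (4) to the sample size.

For a subsample $S$, let $\widehat T_\varepsilon(S)$ be the sum over $J$ of the eigenvalues of the graph built on $S$, clipped to $[-n,n]$. Fix an integer $K$. After discarding boundedly many points, assume that $K!$ divides $n$. For each $k\le K$, split the sample into $k$ blocks $S_{k,1},\dots,S_{k,k}$ of equal size, and define

$$\widehat\Lambda=\sum_{k=1}^K(-1)^{k-1}\binom Kk\,\frac1k\sum_{l=1}^k\widehat T_\varepsilon(S_{k,l}). \tag{6}$$

By first-order perturbation theory, the derivative of $\Lambda$ with respect to $f$ is

$$\psi_f=\sum_{j\in J}\big(\alpha f^{\alpha-1}|\nabla\varphi_j|^2-\beta\lambda_jf^{\beta-1}\varphi_j^2\big),$$

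so $\psi_f-P\psi_f$ is the efficient influence function.

**Theorem 2 (Efficiency of the jackknifed eigenvalues).** *Under Assumptions 1–3, fix $\gamma\in(0,1)$ and $K\ge4/\gamma$, and let $\varepsilon=n^{-(1-\gamma)/d}$. Then, uniformly over $f\in\mathcal P$,*

$$\widehat\Lambda-\Lambda(f)=(P_n-P)\psi_f+R_n,\qquad (\mathbb ER_n^2)^{1/2}\le C\,n^{-2s(1-\gamma)/d}+o(n^{-1/2}).$$

*In particular, if $s>d/4$ and $\gamma<1-d/(4s)$, then $\widehat\Lambda$ is asymptotically normal and efficient.*

For $s<d/4$, the exponent in Theorem 2 approaches $2s/d$, which is smaller than the minimax exponent $4s/(4s+d)$. The next result shows that other bandwidths, subsamples and coefficients cannot close this gap.

**Theorem 3 (A barrier below $s=d/4$).** *Let $\alpha=\beta\ne0$ and $1<s<d/4$. Let $M=\mathbb S^1\times(\frac12\mathbb S^1)^{d-1}\subset\mathbb R^{2d}$, let $J=\{1,2\}$, and let $L$ be large enough. Fix any $m\ge1$ and any $\gamma,A>0$. There are $c,\varepsilon_0>0$ such that the following holds for large $n$. Every estimator*

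$$\widetilde\Lambda=\sum_k a_k\widehat T_{\varepsilon_k}(S_k),\qquad \sum_k|a_k|\le n^A,\quad \varepsilon_k\le\varepsilon_0,\quad |S_k|\,\varepsilon_k^d\ge n^\gamma,$$

*with deterministic coefficients, bandwidths and index sets satisfies*

$$\sup_{f\in\mathcal P}\mathbb E|\widetilde\Lambda-\Lambda(f)|\ge c\,n^{-2s/d}.$$

The case $m=1$ is the usual Gaussian graph Laplacian. Appendix D contains the proofs of both theorems.

## 5. Implementation

The estimators use the pairwise distances and the dimension $d$. They require no tangent spaces, charts or reconstruction of $M$. For $s=2$, one may take $m=3$ and $(b_1,b_2,b_3)=(3,-3,1)$. The estimator (6) solves $K(K+1)/2$ eigenproblems. Since the classes $\mathscr C^s$ are nested, parameters chosen for some $s_0>d/4$ remain efficient for all $s\ge s_0$.

Despite the signed weights, the Laplacian in (2) is positive semidefinite with high probability. Indeed, zero is always an eigenvalue, and Lemmas 8 and 10 show that $\lambda_1[P_n]$ is close to $\lambda_1>0$.

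## 6. Conclusions

After extrapolation in the bandwidth, graph Laplacian eigenvectors attain the minimax rate. After a further extrapolation in the sample size, the eigenvalues are efficient for $s>d/4$. For $s<d/4$, the best exponent within the class of Theorem 3 is $2s/d$.

Some cases remain open. At $s=d/4$ our eigenvalue bound loses an arbitrarily small power of $n$. For $d=2$ the eigenvector bound has the same logarithmic gap as in Chaubet and Divol (2025). Theorem 3 does not cover graphs of subpolynomial degree or nonlinear combinations of eigenvalues. Finally, the manifold is assumed smooth and without boundary.

## References

- M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.*, 2003.
- J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
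- Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.
- X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*, 2022.
- R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.
- N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.
- N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
- D. Geller and A. Mayeli. Continuous wavelets on compact manifolds. *Math. Z.*, 2009.
- E. Giné and R. Nickl. A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 2008.
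- E. Hsu. *Stochastic Analysis on Manifolds*. AMS, 2002.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
- C. Li, N. García Trillos, H. Li and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. Preprint, 2025.
- P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.
- U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 2008.
- W. Schucany, H. Gray and D. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.*, 1971.
- W. Schucany and J. Sommers. Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.*, 1977.
- H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.
- C. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.*, 2021.

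## Appendix A. The kernels and their consistency

Throughout, $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Constants in $\lesssim$ may depend on $M$ and on the fixed parameters, but not on $f\in\mathcal P$, $\varepsilon$ or $n$. Unmarked norms and inner products are those of $L^2(M)$, and $\operatorname{dist}$ is the geodesic distance. We use three standard groups of facts.

**(F1)** The heat kernel $p_t$ of $M$ has two-sided Gaussian bounds for $t\le1$ (Li and Yau, 1986). Near the diagonal, $p_t=(4\pi t)^{-d/2}e^{-\operatorname{dist}^2/4t}(1+O(t+\operatorname{dist}^2))$ (Hsu, 2002, Chapter 5).

**(F2)** Let $\chi$ range over a bounded set of even functions in $C_c^\infty(\mathbb R)$, and let $\omega\ge1$. The $j$-th derivatives of the kernel of $\chi(\sqrt{-\Delta}/\omega)$ are $O(\omega^{d+j}(1+\omega\operatorname{dist})^{-N})$ for all $j,N$ (Geller and Mayeli, 2009). By Weyl's law, $-\Delta$ has $O(\omega^d)$ eigenvalues below $\omega^2$.

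**(F3)** For $t>0$, $F\in\mathscr C^t$ if and only if $F=\sum_{k\ge0}F_k$ with $\|F_k\|_{C^j}\le C_j2^{k(j-t)}$ for all $j$. This space is an algebra and is stable under composition with smooth maps (Triebel, 1992). By elliptic regularity, each $\varphi_j$ is bounded in $\mathscr C^{s+1}$ uniformly over $\mathcal P$.

Let $W^\flat$ be defined as $W$, with $p_t$ in place of $G_t$. Let $\Gamma=p_{C_0\varepsilon^2}$ for a large constant $C_0$. Euclidean and geodesic distances are comparable on $M$, and $|x-y|^2=\operatorname{dist}^2+O(\operatorname{dist}^4)$. Hence (F1) gives, for all $i,j\ge0$,

$$\operatorname{dist}^i\big(|\nabla^jZ|+\varepsilon^2|\nabla^jW|\big)\lesssim\varepsilon^{i-j}\,\Gamma,\qquad |W-W^\flat|\lesssim\Gamma. \tag{7}$$

The operator $\mathcal Dv(x)=\int W^\flat(x,y)(v(x)-v(y))\,dy$ equals $\varepsilon^{-2}\sigma(-\varepsilon^2\Delta)$, where $\sigma(t)=\sum_kb_k(1-e^{-kt})/k$. Since $\sigma'(t)=1-(1-e^{-t})^m\in[e^{-t},me^{-t}]$,

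$$1-e^{-t}\le\sigma(t)\le m(1-e^{-t}).$$

Thus $\mathcal D$ is comparable to $\min(-\Delta,\varepsilon^{-2})$. We define $\|v\|_{(j)}=\|(1+\mathcal D)^{j/2}v\|$ and note that

$$\|v\|_{(1)}^2\asymp\|v\|^2+\varepsilon^{-2}\iint\Gamma\,|v(x)-v(y)|^2,\qquad \iint\Gamma\,|v(x)-v(y)|\lesssim\varepsilon\|\nabla v\|_{L^1}. \tag{8}$$

The first relation follows from the spectral theorem. The second follows by integrating $\nabla v$ along segments in charts, and from the Poincaré inequality for distant pairs.

When $\mu$ has a bounded density $g$, we write $\rho_g=gq_g^\eta$, $w_g=gq_g^{\beta-1}$ and

$$\mathcal L_gv(x)=\rho_g(x)\int W(x,y)\rho_g(y)(v(x)-v(y))\,dy .$$

Then $Q_g(u,v)=\langle\mathcal L_gu,v\rangle$ and $B_g(u,v)=\langle w_gu,v\rangle$. We also put $\rho=f^{\alpha/2}$.

The first lemma is the reason why the bias can be as small as $\varepsilon^{2s}$.

**Lemma 4 (Smoothness of correlations).** *Let $0<a\le s$, $g_0\in B^a_{1,\infty}(\mathbb R^d)$ and $g_1,\dots,g_r\in\mathscr C^s(\mathbb R^d)$, all of norm at most one. Let $\chi(x,h)$ be smooth and compactly supported. Let $\Phi_i(x,h)$ be smooth maps that are diffeomorphisms in $x$ near the support of $\chi$. Then*

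$$I(h)=\int\chi(x,h)\prod_{i=0}^rg_i(\Phi_i(x,h))\,dx$$

*is bounded in $\mathscr C^{s+a}$.*

*Proof.* We measure $g_0$ in $L^1$ and the other factors in $L^\infty$. Put $s_0=a$ and $s_i=s$ for $i\ge1$. Let $g_i^{[k]}$ be the Littlewood–Paley truncation of $g_i$ at frequency $2^k$. Its $j$-th derivatives have norm $O(2^{kj})$, and $O(2^{k(j-s_i)})$ when $j>s$.

Let $I^{[k]}$ be the integral with all factors truncated. Then $I^{[0]}$ is smooth and $I^{[k]}\to I$ uniformly. The difference $I^{[k]}-I^{[k-1]}$ is a sum of $r+1$ terms. The $i$-th contains the block $g_i^{[k]}-g_i^{[k-1]}$ and truncations of the other factors. Substituting $x'=\Phi_i(x,h)$ removes $h$ from this block, which we write as $2^{-2kN}\Delta^N$ applied to a function of norm $O(2^{-ks_i})$.

Choose $2N\ge(r+1)s$, take $j$ derivatives in $h$, and integrate by parts. The other factors now carry at most $2N+j$ derivatives. Either one of them carries more than $s$, or together they carry at most $rs\le2N-s$. Their product is therefore $O(2^{k(2N+j-s)})$ in $L^\infty$ if $i=0$, and $O(2^{k(2N+j-a)})$ in $L^1$ if $i\ge1$. In both cases $\|I^{[k]}-I^{[k-1]}\|_{C^j}\lesssim2^{k(j-s-a)}$, and (F3) applies. ∎

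**Lemma 5 (Consistency).** *We have $\|q_f-f\|_\infty\lesssim\varepsilon^s$. If $\|u\|_{\mathscr C^{s+1}}\lesssim1$, then both $R=\mathcal L_fu-\mathcal Lu$ and $R=(w_f-f^\beta)u$ satisfy*

$$\|R\|_\infty\lesssim\varepsilon^{s-1},\quad \|R\|_{(-1)}\lesssim\varepsilon^s,\quad \|R\|_{(-2)}\lesssim\varepsilon^{s+1},\quad |\langle R,v\rangle|\lesssim\varepsilon^{2s}\|v\|_{\mathscr C^{s+1}} .$$

*Proof.* Let $(\mathcal X,a)$ stand for either $(H^1,1)$ or $(\mathscr C^s,s)$. In both cases $\mathcal X$ embeds locally in $B^a_{1,\infty}$. It is stable under diffeomorphisms and under multiplication by $\mathscr C^s$ functions.

*Step 1: polynomial exactness.* Let $\xi^k\sim N(0,2k\varepsilon^2I_d)$. For $F$ of unit norm in $\mathscr C^t(\mathbb R^d)$, with $1<t<2m$, we claim that

$$\begin{aligned}\textstyle\sum_kb_k\,\mathbb EF(\xi^k)&=F(0)+O(\varepsilon^t),\\ \textstyle\sum_kb_k\,\mathbb E[\xi_i^kF(\xi^k)]/(2k\varepsilon^2)&=\partial_iF(0)+O(\varepsilon^{t-1}),\\ \textstyle\sum_kb_k\,\mathbb E[\xi^k_i\xi^k_jF(\xi^k)]/(2k\varepsilon^2)&=\delta_{ij}F(0)+O(\varepsilon^t).\end{aligned} \tag{9}$$

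If $F$ is a polynomial of degree less than $2m$, the factor multiplying $b_k$ is a polynomial in $k$ of degree less than $m$. By (4), there is then no error. For general $F$, Taylor's formula shows that the $l$-th piece in (F3) contributes $O(2^{-lt}\min\{(\varepsilon2^l)^{2m},1\})$ to the first and third errors. It contributes $O(\varepsilon^{-1}2^{-lt}\min\{(\varepsilon2^l)^{2m},\varepsilon2^l\})$ to the second. Summing over $l$ proves (9).

*Step 2: coordinates.* Localize $x$ by a partition of unity and cut the kernels off away from the diagonal. The discarded part is exponentially small. For a local parametrization $\iota$,

$$|\iota(x+z)-\iota(x)|^2=z^\top A(x,z)z$$

with $A$ smooth and positive definite. The substitution $h=A^{1/2}z$ has a smooth local inverse $z=H(x,h)h$, where $HH^\top$ at $h=0$ is the inverse metric. With $y=x+Hh$, the kernel $G_{k\varepsilon^2}(x,y)$ is exactly the density of $\xi^k$ at $h$. The volume element is a smooth multiple of $dh$, equal to one at $h=0$. Moreover,

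$$u(y)-u(x)=h\cdot\int_0^1H^\top\nabla u(x+\tau Hh)\,d\tau . \tag{10}$$

*Step 3: the weights.* Apply the first line of (9) pointwise, and then to the correlation of $f$ with a test function $v$, using Lemma 4. For $e=q_f-f$, this gives

$$\|e\|_\infty\lesssim\varepsilon^s,\qquad|\langle e,v\rangle|\lesssim\varepsilon^{s+a}\|v\|_{\mathcal X}. \tag{11}$$

Each of $\rho_f-\rho$ and $w_f-f^\beta$ equals $e$ times a $\mathscr C^s$ function, plus $O(\varepsilon^{2s})$. Hence both satisfy (11).

*Step 4: weak consistency.* Let $\mathcal L^\circ$ be $\mathcal L_f$ with $\rho$ in place of $\rho_f$. Write $\langle\mathcal L^\circ u,v\rangle$ as a symmetric double integral, and insert (10) for both $u$ and $v$. The result is a sum of expressions as in the third line of (9). In each, $F$ is an average of correlations of the four factors $\nabla v,\nabla u,\rho,\rho$. The values at $h=0$ add up to $\int f^\alpha\nabla u\cdot\nabla v$. By Lemma 4,

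$$|\langle\mathcal L^\circ u-\mathcal Lu,v\rangle|\lesssim\varepsilon^{s+a}(\|v\|_{\mathcal X}+\|\nabla v\|_{\mathcal X}). \tag{12}$$

Next, (7) and (8) give $\langle\mathcal L_fu-\mathcal L^\circ u,v\rangle=\langle\rho_f-\rho,Y\rangle+O(\varepsilon^{2s}\|\nabla v\|_{L^1})$, where

$$Y(x)=\int W(x,y)\rho(y)(u(x)-u(y))(v(x)-v(y))\,dy .$$

By (10), the near-diagonal part of $Y$ is an average, of bounded total weight, of $\mathscr C^s$ functions multiplied by $\nabla v$ composed with diffeomorphisms. Its $\mathcal X$ norm is thus $O(\|\nabla v\|_{\mathcal X})$. By Step 3, (12) also holds for $\mathcal L_f$.

*Step 5: conclusion.* By (10) and the second line of (9), $\mathcal L^\circ u$ is uniformly within $O(\varepsilon^{s-1})$ of a function independent of $\varepsilon$. By (12), that function is $\mathcal Lu$. Also, $\|\mathcal L_fu-\mathcal L^\circ u\|_\infty\lesssim\varepsilon^{s-1}$ by (7). We have now proved the first and last claimed bounds, together with $\|R\|_{H^{-2}}\lesssim\varepsilon^{s+1}$. The other two follow from

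$$\|R\|_{(-2)}\lesssim\|R\|_{H^{-2}}+\varepsilon^2\|R\|,\qquad \|R\|_{(-1)}^2\le\|R\|\,\|R\|_{(-2)}. \qquad ∎$$

For arbitrary $m\ge1$, the same proof applies with every exponent $t$ in (9) capped at $3/2$. This weaker consistency suffices for Lemmas 6, 7, 8(i)–(ii) and 10, which therefore do not need Assumption 3.

## Appendix B. Stability under bounded perturbations of the density

This appendix is deterministic. We consider functions $g$ with $\delta:=\|g-f\|_\infty\le\delta_0$, where $\delta_0$ is a small constant.

**Lemma 6 (Ellipticity).**

*(i) For complex $g$, we have $\|w_g-w_f\|_\infty\lesssim\delta$ and*

$$|Q_g(u,v)-Q_f(u,v)|\lesssim\delta\min\{\|u\|_{(1)}\|v\|_{(1)},\ \|\nabla u\|_\infty\|\nabla v\|_{L^1}\}.$$

*(ii) For real $g$ and a large constant $C$, we have $Q_g(v,v)+CB_g(v,v)\asymp\|v\|_{(1)}^2$.*

*(iii) If $\delta\le\varepsilon$, then $\mathcal L_g=f^\alpha\mathcal D+\mathcal E$, with $\|\mathcal Ev\|\lesssim\|v\|_{(1)}$ and $\|\mathcal Ev\|_\infty\lesssim\|\nabla v\|_\infty$. Moreover, $\|v\|_{(2)}\lesssim\|\mathcal L_gv\|+\|v\|$.*

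*Proof.* By (7), $q_g$, $\rho_g$ and $w_g$ differ by $O(\delta)$ from their values at $f$. Part (i) then follows from (7) and (8).

For (ii), it suffices by (i) to take $g=f$. The upper bound follows from (8). For the lower bound, put $\tilde v=\rho v$. Since $\rho$ is Lipschitz and $\rho_f=\rho+O(\varepsilon)$, the quantities $\rho_f(x)\rho_f(y)(v(x)-v(y))^2$ and $(\tilde v(x)-\tilde v(y))^2$ differ by at most a constant times

$$(\varepsilon+\operatorname{dist})\,|v(x)-v(y)|\,(|v(x)|+|v(y)|)+\operatorname{dist}^2v(y)^2 .$$

By (7) and (8), $Q_f(v,v)=\langle\mathcal D\tilde v,\tilde v\rangle+O(\|v\|_{(1)}\|v\|)$. By (8), $\|\tilde v\|_{(1)}\asymp\|v\|_{(1)}$, and Young's inequality gives (ii).

For (iii), we have $\mathcal Ev(x)=\int E(x,y)(v(x)-v(y))\,dy$ with

$$|E(x,y)|=|\rho_g(x)\rho_g(y)W(x,y)-f(x)^\alpha W^\flat(x,y)|\lesssim\varepsilon^{-1}\Gamma(x,y) .$$

This gives both bounds on $\mathcal E$. The last claim follows from $\|v\|_{(1)}^2\le\|v\|\,\|v\|_{(2)}$. ∎

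Call a positive measure $\mu$ *regular* if $\int\Gamma(x,\cdot)\,d\mu\lesssim1$, $q_\mu(x)\gtrsim1$ and $\mathsf d_\mu(x)\gtrsim\varepsilon^{-2}$ for all $x\in M$. Every real $g$ as above is regular, because $\varepsilon^2\mathsf d_g=\sigma(\infty)\rho+O(\delta+\varepsilon)$ and $\sigma(\infty)\ge1$.

**Lemma 7 (Smoothness at scale $\varepsilon$).** *If $\mu$ is regular, its spectrum below $c\varepsilon^{-2}$ is discrete. If a normalized eigenfunction has eigenvalue at most a fixed constant, its extension (3) satisfies $\|u\|_{C^j}\le C_j\varepsilon^{-j-d/2}$ for all $j$.*

*Proof.* The operator is multiplication by a function of order $\varepsilon^{-2}$, minus a compact operator. This proves the first claim. By (7), all eigenvalues are $O(\varepsilon^{-2})$ in absolute value, and the $j$-th derivatives of $q_\mu$ and $\varepsilon^2\mathsf d_\mu$ are $O(\varepsilon^{-j})$. The denominator in (3) is thus at least $c\varepsilon^{-2}$, with $j$-th derivatives $O(\varepsilon^{-2-j})$. Those of the numerator are $O(\varepsilon^{-2-j-d/2})$ by the Cauchy–Schwarz inequality. ∎

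**Lemma 8 (The eigenvalue functional).** *For real $g$, put $T(g)=\sum_{j\in J}\lambda_j[g]$.*

*(i) For fixed $j$, $\lambda_j[g]-\lambda_j\to0$ as $\varepsilon+\delta\to0$, uniformly over $\mathcal P$.*

*(ii) $T$ extends to a uniformly bounded holomorphic function on the complex ball $\|g-f\|_\infty<\delta_0$.*

*(iii) $|T(f)-\Lambda(f)|\lesssim\varepsilon^{2s}$.*

*Proof.* (i) Take a sequence with $\varepsilon+\delta\to0$. By compactness, assume $f\to f_*$ in $C^1$, so that $\lambda_j\to\lambda_j(f_*)$. Testing with $\varphi_0,\dots,\varphi_j$ and using Lemmas 5 and 6(i) gives $\limsup\lambda_j[g]\le\lambda_j(f_*)$.

By Lemma 6(ii), the first $j+1$ normalized eigenfunctions for $g$ are bounded in $\|\cdot\|_{(1)}$. Their parts above frequency $A$ have norm $O(1/A+\varepsilon)$, so they converge in $L^2$ along a subsequence. By Lemmas 5 and 6(i), the limits solve (1) for $f_*$ against smooth test functions, which form a core. They are thus $j+1$ orthonormal eigenfunctions, and this gives the reverse inequality.

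(ii) Let $z$ lie on the boundary of the complex $1/(2L)$-neighbourhood of $\{\lambda_j\}_{j\in J}$. By (i), Lemma 6(ii) and the spectral theorem, $(\mathcal L_f-zw_f)^{-1}$ is uniformly bounded from $\|\cdot\|_{(-1)}$ to $\|\cdot\|_{(1)}$. By Lemma 6(i) and a Neumann series, the same holds for complex $g$ when $\delta_0$ is small. The Riesz projection of $w_g^{-1}\mathcal L_g$ is therefore holomorphic in $g$ and has rank $|J|$. Hence the sum of the enclosed eigenvalues is holomorphic and bounded (Kato, 1966, Chapter VII).

(iii) Let $u_i$, $i\in J$, be $B_f$-orthonormal eigenfunctions for $g=f$. For $j\in J$, write $\varphi_j=\sum_{i\in J}C_{ij}u_i+e_j$, with $e_j$ $B_f$-orthogonal to them, and put $R_j=\mathcal L_f\varphi_j-\lambda_jw_f\varphi_j$. The spectral gap and Lemma 5 give $\|e_j\|_{(1)}\lesssim\|R_j\|_{(-1)}\lesssim\varepsilon^s$. In particular, $C^\top C=I+O(\varepsilon^s)$. Furthermore, for $j,k\in J$,

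$$\sum_{i\in J}C_{ik}(\lambda_i[f]-\lambda_j)C_{ij}=\langle R_j,\varphi_k\rangle-\langle R_j,e_k\rangle=O(\varepsilon^{2s}).$$

Hence $C^{-1}\operatorname{diag}(\lambda_i[f])\,C-\operatorname{diag}(\lambda_j)=O(\varepsilon^{2s})$. Taking the trace proves the claim. ∎

Identifying $Z$ with its integral operator, the derivatives of $\rho_g$ and $w_g$ in a direction $\nu$ are

$$U_g\nu=q_g^\eta\nu+\eta gq_g^{\eta-1}Z\nu,\qquad V_g\nu=q_g^{\beta-1}\nu+(\beta-1)gq_g^{\beta-2}Z\nu .$$

Both operators are uniformly bounded on every $L^p$. For real $g$, with $B_g$-orthonormal eigenfunctions $u_j$, first-order perturbation theory gives $T'(g)\nu=\langle\Psi_g,\nu\rangle$, where

$$\Psi_g=\sum_{j\in J}\big(U_g^*Y_j-\lambda_j[g]\,V_g^*(u_j^2)\big),\qquad Y_j(x)=\int W(x,y)\rho_g(y)(u_j(x)-u_j(y))^2dy .$$

**Lemma 9 (Convergence of the derivative).** *Fix $\tau\in(0,1]$. As $\varepsilon\to0$, $\|\Psi_g-\psi_f\|_\infty\to0$ uniformly over $f\in\mathcal P$ and real $g$ with $\delta\le\varepsilon^\tau$.*

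*Proof.* *Step 1: compactness in $C^1$.* Let $u=u_j$, and let $S_\omega$, for dyadic $\omega\ge2$, be smooth Littlewood–Paley blocks of $\sqrt{-\Delta}$. By Lemma 7, the blocks with $\omega>\varepsilon^{-1-\tau/4}$ contribute $o(1)$ to $u$ in $C^1$.

For the other blocks, fix $x$ and let $v$ be the kernel of $\mathcal D^{-1}S_\omega$ at $x$. Since $|t^i\sigma^{(i)}(t)|\lesssim\sigma(t)$ for every $i$, (F2) gives

$$\|v\|_{L^1}+\omega^{-1}\|\nabla v\|_{L^1}\lesssim\omega^{-2}+\varepsilon^2 .$$

By Lemma 6(iii), applied at the density $f$,

$$S_\omega u(x)=\langle\mathcal Du,v\rangle=Q_f(u,f^{-\alpha}v)-\langle\mathcal Eu,f^{-\alpha}v\rangle .$$

Replace $Q_f$ by $Q_g$ using Lemma 6(i), and use the eigenvalue equation for $u$. With Bernstein's inequality, which follows from (F2), we obtain

$$\|S_\omega u\|_{C^1}\lesssim\omega(\omega^{-2}+\varepsilon^2)(1+\delta\omega)\|u\|_{C^1}.$$

The sum of these factors over $A\le\omega\le\varepsilon^{-1-\tau/4}$ is at most a constant times

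$$A^{-1}+\delta\log(1/\varepsilon)+\varepsilon^{1-\tau/4}+\delta\varepsilon^{-\tau/2}=A^{-1}+o(1).$$

The remaining low-frequency part of $u$ is bounded in $C^2$ by a constant depending on $A$. Taking $A$ large gives $\|u\|_{C^1}\lesssim1$. Letting $A$ grow then shows that every sequence of such eigenfunctions with $\varepsilon\to0$ is precompact in $C^1$.

*Step 2: the limit.* Along a subsequence, $f\to f_*$ and the $u_j$ converge in $C^1$. By the proof of Lemma 8(i), the limits $\varphi_j^*$ form an orthonormal eigenbasis of $E_J(f_*)$. By (7), (9) and (10), $Y_j\to2f_*^{\alpha/2}|\nabla\varphi_j^*|^2$ uniformly. Since $Z$ is an approximate identity,

$$U_g^*Y_j\to\alpha f_*^{\alpha-1}|\nabla\varphi_j^*|^2,\qquad V_g^*(u_j^2)\to\beta f_*^{\beta-1}(\varphi_j^*)^2 .$$

The function $\psi_{f_*}$ does not depend on the choice of eigenbasis, so $\Psi_g\to\psi_{f_*}$. Likewise $\psi_f\to\psi_{f_*}$, because the $\varphi_j$ are bounded in $\mathscr C^{s+1}$. ∎

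## Appendix C. Convergence of the eigenvectors

We now replace the sample by a bounded density. Suppose $n\varepsilon^d\ge n^\gamma$, fix $0<\vartheta\le\gamma/(2d+4)$, and put

$$\Omega=n^\vartheta/\varepsilon,\qquad \delta_n=n^\vartheta(\Omega^d/n)^{1/2}\le n^{-\gamma/4}.$$

Let $\Theta=\chi(\sqrt{-\Delta}/\Omega)$, where $\chi$ is a smooth even cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Define

$$\nu=\Theta(P_n-P),\qquad g=f+\nu .$$

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A function $F$ is *$\varepsilon$-smooth* if $\|F\|_{C^j}\le C_j\varepsilon^{-j-C}$ for all $j$, with $C$ independent of $j$.

**Lemma 10 (Reduction to a density).** *The event $\|\nu\|_\infty>\delta_n$ has negligible probability. For large $n$, every configuration with $\|\nu\|_\infty\le\delta_n$ has the following properties.*

*(i) The integrals of an $\varepsilon$-smooth function against $P_n$ and against $g$ differ by a negligible amount.*

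*(ii) For fixed $j$, $\lambda_j[P_n]-\lambda_j[g]$ is negligible.*

*(iii) Each normalized eigenfunction for $g$ with index in $J$ is at negligible distance, in both $L^2(P_n)$ and $L^2(M)$, from an $\varepsilon$-smooth element of $\widehat E_J$.*

*Proof.* By (F2), $\nu(x)$ is a centered average of variables whose size and variance are $O(\Omega^d)$. Also, $\|\nabla\nu\|_\infty\lesssim\Omega^{d+1}$. Bernstein's concentration inequality on a net of polynomial size bounds the probability by $n^Ce^{-cn^{2\vartheta}}$.

For (i), note that $P_n-g=(1-\Theta)(P_n-P)$. By Sobolev embedding, for every $j$,

$$\|(1-\Theta)F\|_\infty\lesssim\Omega^{-j}\|F\|_{H^{j+d}}\lesssim n^{-\vartheta j}\varepsilon^{-d-C}.$$

This is negligible, since $\varepsilon^{-1}\le n$.

Apply (i) to $\Gamma(x,\cdot)$ and $Z(x,\cdot)$, and then to $W(x,\cdot)q_g^\eta$. This shows that $P_n$ is regular and that $q_{P_n}-q_g$ is negligible. Applying (i) one variable at a time, both $Q_{P_n}-Q_g$ and $B_{P_n}-B_g$ are negligible on $\varepsilon$-smooth functions.

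By Lemma 7, the first $j+1$ eigenfunctions for $g$ are $\varepsilon$-smooth. Using them in the min–max principle gives $\lambda_j[P_n]\le\lambda_j[g]$ up to a negligible error. Lemma 7 therefore also applies to the first $j+1$ graph eigenvectors, and these give the reverse inequality. This proves (ii).

Finally, by (i) and (3), an eigenfunction for $g$ solves (2) with a negligible residual. By (ii) and Lemma 8(i), the graph eigenvalues indexed by $J$ are separated from the others. So the eigenfunction is at negligible $L^2(P_n)$ distance from its projection onto the corresponding graph eigenvectors. The extension of this projection is $\varepsilon$-smooth, and (i) applied to the squared difference gives the bound in $L^2(M)$. ∎

*Proof of Theorem 1.* Here $n\varepsilon^d=\varepsilon^{-2s}$. Since $s>1$, we can choose $\vartheta$ so small that $\delta_n^2\le\varepsilon^{s+1}$ and $\Omega^d\le\varepsilon^{-d-2}$. In particular, $\delta_n\le\varepsilon$. Taking $u=0$ bounds the loss by a power of $n$, so we may restrict to the event $\|\nu\|_\infty\le\delta_n$. Write $\varphi=\varphi_j$, $\lambda=\lambda_j$ and $R_g=\mathcal L_g\varphi-\lambda w_g\varphi$.

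*Step 1: duality.* Let $\Pi$ be the $B_g$-orthogonal projection onto the eigenfunctions for $g$ with indices in $J$, and let $e=\varphi-\Pi\varphi$. By the spectral gap, the equation $(\mathcal L_g-\lambda w_g)v=w_ge$ has a solution with $\|v\|\lesssim\|e\|$. Lemma 6(iii) improves this to $\|v\|_{(2)}\lesssim\|e\|$. Since $B_g(e,e)=B_g(e,\varphi)=\langle v,R_g\rangle$,

$$\|\varphi-\Pi\varphi\|\lesssim\|R_g\|_{(-2)}. \tag{13}$$

*Step 2: linearization.* By Lemma 6(i), the map $g\mapsto R_g$ is bounded and holomorphic from the complex ball of radius $\delta_0$ into the norm $\|\cdot\|_{(-1)}$. Let $\dot R$ be its derivative at $f$ in the direction $\nu$. Cauchy's estimates and Lemma 5 give

$$\|R_g\|_{(-2)}\lesssim\varepsilon^{s+1}+\|\dot R\|_{(-2)}+\delta_n^2. \tag{14}$$

With $\dot\rho=U_f\nu$ and $\dot w=V_f\nu$, the derivative is

$$\dot R(x)=\dot\rho(x)\frac{\mathcal L_f\varphi(x)}{\rho_f(x)}-\lambda\dot w(x)\varphi(x)+\rho_f(x)\int W(x,y)(\varphi(x)-\varphi(y))\dot\rho(y)\,dy. \tag{15}$$

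*Step 3: variance.* For deterministic $F$, we have $\langle\dot\rho,F\rangle=(P_n-P)\Theta U_f^*F$. Hence $\mathbb E\langle\dot\rho,F\rangle^2\lesssim\|F\|^2/n$, and the same holds for $\dot w$.

Since $\mathcal L_f\varphi$ is bounded, the first two terms of (15) have expected squared norm $O(\mathbb E\|\nu\|^2)=O(\Omega^d/n)$. By (7), the third has second moment $O(\varepsilon^{-d-2}/n)$ at each $x$. Thus $\mathbb E\|\dot R\|^2\lesssim\varepsilon^{-d-2}/n$.

Low frequencies admit a better bound. By symmetry, $\langle\dot R,v\rangle=\langle\dot\rho,Y\rangle-\lambda\langle\dot w,\varphi v\rangle$, where

$$Y(x)=\int W(x,y)\rho_f(y)(\varphi(x)-\varphi(y))(v(x)-v(y))\,dy .$$

By (7) and (8), $\|Y\|\lesssim\|v\|_{(1)}$, so $\mathbb E\langle\dot R,v\rangle^2\lesssim\|v\|_{(1)}^2/n$. Expand $\dot R$ in the eigenfunctions of $-\Delta$, with eigenvalues $\omega_k^2$. Weyl's law yields

$$\mathbb E\|\dot R\|_{(-2)}^2\lesssim\frac1n\sum_{\omega_k\le1/\varepsilon}\frac1{1+\omega_k^2}+\varepsilon^4\,\frac{\varepsilon^{-d-2}}n\lesssim r_n^2 . \tag{16}$$

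*Step 4: return to the graph.* Lemma 10(iii) gives an $\varepsilon$-smooth $u\in\widehat E_J$ at negligible distance from $\Pi\varphi$. Since $\varepsilon^{s+1}\le r_n$, the bound in $L^2(M)$ follows from (13), (14) and (16).

By (F3), there is an $\varepsilon$-smooth $\varphi^\varepsilon$ with $\|\varphi-\varphi^\varepsilon\|_\infty\lesssim\varepsilon^{s+1}$. Lemma 10(i), applied to $(u-\varphi^\varepsilon)^2$, transfers the bound to $L^2(P_n)$. Finally, regularity of $P_n$ gives $\varepsilon|v|_{H^1_n}\lesssim\|v\|_{L^2(P_n)}$ for every $v$. ∎

## Appendix D. Error bounds for the eigenvalues

By Lemma 8(ii), there are uniformly bounded symmetric multilinear forms $T_j$ on $L^\infty$ such that, for fixed $K$ and $\|\nu\|_\infty\le\delta_0/2$,

$$T(f+\nu)=T(f)+\sum_{j=1}^KT_j(\nu,\dots,\nu)+O(\|\nu\|_\infty^{K+1}). \tag{17}$$

We always have $\|\Theta(P_n-P)\|_\infty\lesssim\Omega^d$. Events of negligible probability therefore contribute negligibly to the expectations below.

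*Proof of Theorem 2.* Lemma 10 holds for blocks of size $n/k$, $k\le K$, with the same $\Omega$ and $\delta_n$, since only its constants change. For a block $S$ with empirical measure $P_S$, write $\nu_S=\Theta(P_S-P)$.

*Step 1: variance.* On the convex set of real $\nu$ with $\|\nu\|_\infty\le\delta_n$, define

$$F(\nu)=T(f+\nu)-T(f)-\langle\psi_f,\nu\rangle .$$

Since $\delta_n\le\varepsilon^{\gamma/4}$, Lemma 9 shows that $F$ is Lipschitz in $L^1$ with constant $o(1)$. Extend it to all of $L^1$ with the same constant. By Lemma 10, up to an error negligible in mean square,

$$\widehat T_\varepsilon(S)=T(f)+\langle\psi_f,\nu_S\rangle+F(\nu_S). \tag{18}$$

By (F2), replacing one point changes $\nu_S$ by $O(1/n)$ in $L^1$. The Efron–Stein inequality gives $\operatorname{Var}F(\nu_S)=o(1/n)$.

*Step 2: bias.* Let $N=|S|$, so that $\nu_S$ is an average of $N$ i.i.d. centered random functions. Expand $\mathbb ET_j(\nu_S,\dots,\nu_S)$ and group the terms according to which indices coincide. Partitions with a singleton contribute zero. Any other partition has $l\le j/2$ parts and contributes

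$$N(N-1)\cdots(N-l+1)\,N^{-j}$$

times a number independent of $N$. This is a polynomial in $1/N$ of degree at most $j-1$, with no constant term. By (17), a block of size $n/k$ therefore satisfies

$$\mathbb EF(\nu_S)=p(k)+O(n^{-1}),$$

where $p$ has degree less than $K$ and $p(0)=0$. Here we used $\delta_n^{K+1}\le n^{-1}$.

*Step 3: conclusion.* Insert (18) into (6). By (4), with $K$ in place of $m$, the weights sum to one and annihilate $p$. For each $k$, the average of the $\nu_{S_{k,l}}$ is $\Theta(P_n-P)$. Hence

$$\widehat\Lambda=T(f)+(P_n-P)\Theta\psi_f+o(n^{-1/2})$$

in root mean square. The functions $\psi_f$ are bounded in $\mathscr C^s$, so $\|\Theta\psi_f-\psi_f\|\to0$ uniformly over $\mathcal P$. Lemma 8(iii) completes the proof. ∎

*Proof of Theorem 3.* Let $x_1$ be the angle on the first circle and let $N=\lceil n^{1/d}\rceil$. Let $f_0$ be the uniform density and let $f_1\propto\exp(N^{-s}\cos Nx_1)$. The spectrum for $f_0$ begins with $0,1,1,4$. Both densities belong to $\mathcal P$ when $L$ and $n$ are large.

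*Step 1: the targets differ.* Put $a=\alpha N^{-s}$. On functions of $x_1$, problem (1) for $f_1$ reads

$$-\varphi''+aN\sin(Nx_1)\,\varphi'=\lambda\varphi .$$

This operator maps $e_k=e^{i(1+kN)x_1}$ to

$$(1+kN)^2e_k+\tfrac12aN(1+kN)(e_{k+1}-e_{k-1}).$$

On the span of the $e_k$, the unperturbed eigenvalue $1$ is simple. Second-order perturbation theory gives

$$\lambda=1+\frac{a^2N}4\Big(\frac{1+N}{N+2}+\frac{1-N}{N-2}\Big)+O(|a|^3)=1-\frac{a^2N^2}{2(N^2-4)}+O(|a|^3).$$

The remainder is uniform in $N$. Indeed, the weight $e^{a\cos Nx_1}$ in both quadratic forms is $1+O(|a|)$, so $\lambda$ is bounded and holomorphic on a disc independent of $N$. Complex conjugation gives the second eigenfunction. Thus $\Lambda(f_0)-\Lambda(f_1)\sim\alpha^2n^{-2s/d}$.

*Step 2: the expectations agree.* Consider one term $\widehat T_{\varepsilon_k}(S_k)$, and define $\Theta$ as in Appendix C for the sample size $|S_k|\ge n^\gamma$. Then $\Omega\le n^{(1-\gamma)/d+\vartheta}=o(N)$, and the threshold in Lemma 10 is at most $n^{-\gamma^2/4}$.

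All nonzero frequencies of $f_1$ are multiples of $N$, so $\Theta f_1=f_0$. Hence $\nu=\Theta P_{S_k}-f_0$ satisfies the probability bound of Lemma 10 under both densities. The deterministic part of that lemma, applied with $f=f_0$, shows that under both densities $\widehat T_{\varepsilon_k}(S_k)$ equals $T(f_0+\nu)$ up to a negligible error, outside an event of negligible probability.

Fix $K$. The Fourier coefficients of $\nu$ are empirical averages of characters of frequency at most $2\Omega$. For large $n$, a product of at most $K$ such characters has frequency less than $N$, so it has the same integral under $f_0$ and $f_1$. Every polynomial of degree at most $K$ in $\nu$ therefore has the same expectation under both densities. By (17),

$$|\mathbb E_{f_1}\widetilde\Lambda-\mathbb E_{f_0}\widetilde\Lambda|\lesssim n^{A-(K+1)\gamma^2/4}.$$

For $K$ large, this is $o(n^{-2s/d})$. By Step 1, the bias of $\widetilde\Lambda$ is at least $c\,n^{-2s/d}$ in absolute value under one of the two densities. ∎
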